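# Covolatility estimation from noisy observations at perfect correlation: minimax rates and exact efficiency bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT. The efficiency theory for covolatility estimation under observation noise requires a nonsingular volatility matrix. We remove this requirement for the hedge ratio $\beta$, the quotient of covolatility and squared volatility. For Hölder regularity $\alpha\in[1/2,1]$ and residual variance at most $\lambda$, the minimax rate for $\int\beta$ is $(\lambda/n)^{1/4}\vee n^{-(2\alpha+1)/(4\alpha+4)}$, uniformly in $\lambda\in[0,1]$. At perfect correlation it is thus faster than $n^{-1/4}$ and depends on the smoothness. For a diffusive hedge ratio we find the exact efficiency bounds, at rate $n^{-1/3}$ for the integral and $n^{-1/6}$ for spot values, and we construct an adaptive estimator attaining them. The constants are obtained in closed form from a Schrödinger equation with an imaginary white noise potential.**

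## 1 Introduction

How precisely can the joint variation of two prices be recovered from $n$ noisy observations? Gloter & Jacod (2001) found the optimal rate $n^{-1/4}$ in the univariate parametric model, and Reiß (2011) found the efficiency bound for time-varying volatility. Bibinger & Reiß (2014) carried the local spectral method over to two dimensions and raised the question of efficiency on the whole parameter space. For nonsingular volatility matrices it was answered by Bibinger et al. (2014). Altmeyer & Bibinger (2015) added stable limit theorems and Holtz (2018) a convolution theorem.

This theory keeps the smallest eigenvalue of the volatility matrix away from zero. The two equivalence theorems of Bibinger & Reiß (2014) show where the restriction enters. Their passage to continuous observations allows singular matrices. Their error bound for the locally constant approximation, on which the estimator rests, explodes at singularity.

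The excluded case is a basic one. Two assets driven by one factor have a volatility matrix of rank one. So do an asset $X$ and the gains $Y=\int\beta\,dX$ from trading it. The matrix is then determined by the volatility of $X$ and the hedge ratio $\beta=d\langle X,Y\rangle/d\langle X\rangle$. Estimation of $\int\beta_t\,dt$ has been studied by Mykland & Zhang (2009) and Aït-Sahalia et al. (2020), and under noise by Chen (2018) and Chen et al. (2024), where the benchmark rate is $n^{-1/4}$. The variance bound of the nonsingular theory for this functional tends to zero with the residual volatility. At perfect correlation it therefore indicates neither a rate nor a constant. The closest work on singular matrices under noise that we know of is Reiß & Winkelmann (2026), which concerns tests of the rank.

This article makes two contributions. First, we determine the minimax rates for the spot and the integrated hedge ratio at every level of correlation. Time variation of $\beta$ turns out to act as a residual variance of size $n^{-\alpha/(\alpha+1)}$. Above this level the nonsingular theory predicts the correct rate, and below it the prediction fails.

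Second, we solve the efficiency problem at perfect correlation when $\beta$ is driven by a Brownian motion, possibly correlated with $X$. The local information about $\beta$ remains random in the limit, and the optimal weights are nonlinear functionals of the path of $X$. The problem can nevertheless be solved exactly. The least favourable perturbation of $\beta$ and the optimal weight are the real and imaginary parts of a solution of one complex equation.

Several tools are borrowed. The use of two separate pilot samples is the double cross-fitting of Newey & Robins (2018). Local means are used as in the pre-averaging of Jacod et al. (2009). The exact lower bound is of van Trees type (Gill & Levit, 1995). Contraction of random Riccati equations is familiar from Bougerol (1993). The passage from a Riccati diffusion to Airy's equation goes back to Halperin (1965), and Derrida et al. (2000) treated Lyapunov exponents for imaginary potentials.

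Section 2 introduces the experiment and gives the minimax rates. Section 3 presents the efficiency bounds and the efficient estimator. Section 4 is a discussion, and the proofs are in three appendices.

## 2 The statistical experiment and minimax rates up to perfect correlation

We observe $Z=(X,Y)^\top$ with errors:
$$\tilde Z_i=Z_{i/n}+\varepsilon_i,\quad 0\le i\le n,\qquad dX_t=\sigma_t\,dB^1_t,\quad dY_t=\beta_t\,dX_t+\omega_t\,dB^2_t.\tag{$\mathcal E_0$}$$
Here $B^1,B^2$ are independent standard Brownian motions and $Z_0$ is constant. The errors are i.i.d. $\mathbf N(0,\mathbf H)$ and independent of the signal. The matrix $\mathbf H$ is known and positive definite, with entries $\eta_X^2,\eta_{XY},\eta_Y^2$. The volatility matrix is
$$\Sigma_t=\begin{pmatrix}\sigma_t^2&\beta_t\sigma_t^2\\ \beta_t\sigma_t^2&\beta_t^2\sigma_t^2+\omega_t^2\end{pmatrix},$$
and it is singular exactly when $\omega_t=0$. The noise variance of $\tilde Y-y\tilde X$ is
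$$\eta^2(y)=\eta_Y^2-2y\eta_{XY}+y^2\eta_X^2 .$$

**Definition 1.** For $\alpha\in(0,1]$, $R\ge1$ and $\lambda\in[0,1]$, let $\mathcal C(\alpha,R,\lambda)$ consist of the deterministic triples $(\sigma,\beta,\omega)$ with $\|\sigma\|_{C^\alpha},\|\beta\|_{C^\alpha}\le R$, $\sigma\ge1/R$, and $\omega$ measurable with $\omega^2\le\lambda$.

**Theorem 1.** *Let $\alpha\in[1/2,1]$ and*
$$\bar\lambda=\lambda\vee n^{-\alpha/(\alpha+1)},\qquad r_n=(\bar\lambda/n)^{1/4}=(\lambda/n)^{1/4}\vee n^{-\frac{2\alpha+1}{4\alpha+4}} .$$
*As $n\to\infty$, uniformly in $\lambda\in[0,1]$,*
$$\inf_{\hat\theta}\sup_{\mathcal C(\alpha,R,\lambda)}\mathbb E\Big(\hat\theta-\int_0^1\beta_t\,dt\Big)^2\asymp r_n^2,\qquad \inf_{\hat\beta}\sup_{\mathcal C(\alpha,R,\lambda)}\mathbb E\|\hat\beta-\beta\|_{L^2}^2\asymp r_n^{4\alpha/(2\alpha+1)}.$$
*The infima are over all estimators, and the constants depend only on $\alpha,R,\mathbf H$.*

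At $\lambda=0$ the spot rate is $n^{-\alpha/(2\alpha+2)}$, in place of the usual $n^{-\alpha/(4\alpha+2)}$. The critical level $n^{-\alpha/(\alpha+1)}$ also appears in the separation rate of Reiß & Winkelmann (2026).

The lower bound has to overcome one difficulty. A fixed local change of $\beta$ shifts $Y$ for the rest of the observation period and is easily detected. We use a prior which contains, for each path of $X$, a perturbation whose effect on $Y$ cancels within a short block.

For the upper bound we use the lowest spectral frequency of Bibinger & Reiß (2014). On the window $\{i,\dots,i+m-1\}$ put
$$(\tilde x_{i,m},\tilde y_{i,m})^\top=\sum_{l=1}^{m-1}\Phi_m(l)(\tilde Z_{i+l}-\tilde Z_{i+l-1}),\qquad\Phi_m(l)=\sqrt{2n/m}\,\sin(\pi l/m).$$
For deterministic coefficients these vectors are centred Gaussian and independent for disjoint windows. Their covariance matrix is
$$\int w_{i,m}(t)\Sigma_t\,dt+\kappa_m\mathbf H,\qquad\kappa_m=4n\sin^2\frac{\pi}{2m}\asymp \frac n{m^2},\tag{1}$$
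where the probability density $w_{i,m}$ equals $\Phi_m(l)^2$ on $(\frac{i+l-1}n,\frac{i+l}n]$. Ten consecutive disjoint windows of equal length give the least squares pilot
$$\tilde\beta=\sum_{j=1}^{10}\tilde x_j\tilde y_j\Big/\sum_{j=1}^{10}\tilde x_j^2 .\tag{2}$$

Set $h=n^{-1/(2\alpha+2)}$ and divide the indices into blocks of between $nh$ and $2nh$ elements. On each block compute two pilots:

- the slope (2), with window length $\lfloor nh/10\rfloor$;
- an estimate $\hat s$ of $\sigma^2$, the mean of $\tilde x^2-\kappa\eta_X^2$ over a maximal family of disjoint windows of length $\lfloor\sqrt n\rfloor$, truncated to $[R^{-2}/2,2R^2]$.

Let $m=\lfloor(n/\bar\lambda)^{1/2}\rfloor\le nh$. To block $k$ assign $\tilde\beta$ and $\hat s$ from two distinct blocks, other than $k$ and $k+1$, at distance at most three from $k$. For $i\le n-m+1$ in block $k$ define
$$\beta_i^*=\tilde\beta+\hat s^{-1}\big\{\tilde x_{i,m}(\tilde y_{i,m}-\tilde\beta\tilde x_{i,m})-\kappa_m(\eta_{XY}-\tilde\beta\eta_X^2)\big\}.\tag{3}$$
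Global and local averages of the $\beta_i^*$ attain the rates in Theorem 1.

## 3 Efficient estimation of a diffusive hedge ratio

We now let the hedge ratio be a stochastic process. Expectations include its randomness.

**Assumption 1.** With a third independent Brownian motion $B^3$ and a constant $\beta_0$,
$$d\beta_t=\gamma_t\,dX_t+\nu_t\,dB^3_t .$$
The functions $\sigma,\gamma,\nu$ are deterministic and Hölder continuous of some positive order, with $\sigma,\nu\in[1/R,R]$ and $|\gamma|\le R$. The function $\omega$ is deterministic, may depend on $n$, and satisfies $\sup\omega^2=o(n^{-1/3}(\log n)^{-2})$.

The local time scale of the problem is $\tau_tn^{-1/3}$, where
$$\tau_t=\Big(\frac{\eta(\beta_t)}{\nu_t\sigma_t}\Big)^{2/3}.$$
The bounds involve two universal constants:
$$c_S=18^{1/3}\,\frac{\Gamma(2/3)^2}{\Gamma(1/3)^2}\approx0.670,\qquad c_I=\frac8\pi\Big(\frac23\Big)^{2/3}\Gamma(2/3)^2\int_0^{\pi/6}\log\frac1{2\sin y}\,dy\approx1.808 .$$

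**Theorem 2.** *Under Assumption 1, all estimators $\hat\theta_n$ and $\hat\beta_{n,t}$, $t\in(0,1)$, satisfy*
$$\liminf_{n\to\infty}n^{2/3}\,\mathbb E\Big(\hat\theta_n-\int_0^1\beta_s\,ds\Big)^2\ge c_I\int_0^1\nu_s^2\,\mathbb E[\tau_s^2]\,ds,\tag{4}$$
$$\liminf_{n\to\infty}n^{1/3}\,\mathbb E(\hat\beta_{n,t}-\beta_t)^2\ge c_S\,\nu_t^2\,\mathbb E[\tau_t].\tag{5}$$
*This includes estimators which use the true $\sigma,\gamma,\nu,\omega$ and $\beta_0$.*

We turn to the estimator. For absolutely continuous $p$ and a bounded path $x$, integrals are understood pathwise:
$$\int_s^tp\,dx=p(t)x(t)-p(s)x(s)-\int_s^tp'x .$$
As usual, $H_0^1(I)$ denotes the functions with square integrable derivative that vanish at both ends of $I$.

*Local means.* Divide time into cells $[jm/n,(j+1)m/n)$ with $m=\lfloor n^{3/5}\rfloor$, and discard an incomplete last cell. On each cell let $\hat X$ be the mean of the first $m'=\lfloor\sqrt n\rfloor$ observations of $X$. Let $(\check X,\check Y)$ be the mean of the other $m-m'$ observations of $Z$. Group the cells into blocks $I_k=[t_k,t_{k+1})$, $k\ge0$, with lengths between $n^{-1/3}\log n$ and $2n^{-1/3}\log n$.

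*Pilots.* Let $\tilde\beta(t)$ be the slope (2) from the ten windows of length $\lfloor n^{2/3}\rfloor$ just before the observation time $t$. Put $\Delta=\lfloor n^{3/4}\rfloor/n$. Form the realized covariance matrix per unit time of $(\hat X,\tilde\beta)$ along the points $t_{k-1}-j\Delta$, $1\le j\le n^{1/8}$. Choose $(\hat\sigma_k,\hat\gamma_k,\hat\nu_k)$, within the ranges of Assumption 1, to give the nearest matrix of the form
$$\begin{pmatrix}\sigma^2&\gamma\sigma^2\\ \gamma\sigma^2&\gamma^2\sigma^2+\nu^2\end{pmatrix}.$$
If the past is too short, use $(1,0,1)$. For $k\ge2$ set
$$\tilde\beta_k=\tilde\beta(t_k),\qquad\hat\vartheta_k=\big(\eta^2(\tilde\beta(t_{k-1}))/\hat\nu_k^2\big)\wedge\log n .$$

*Weights.* Let $g$ be Lebesgue measure or a Dirac measure on $I_k$. Choose $p\in H_0^1(I_k)$ to minimize
$$\frac{\hat\vartheta_k}{n}\int_{I_k}p'^2+\int_{I_k}F^2,\qquad F(t)=\int_{t_k}^tp\,d\hat X-g([t_k,t]),\qquad\text{subject to }F(t_{k+1})=0.\tag{6}$$
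The minimizer is unique and linear on cells, so it is found from a finite linear system. With $\hat X^\circ=\hat X-\hat X_{t_k}$, we estimate $\int_{I_k}\beta\,dg$ by
$$\hat\theta_k(g)=g(I_k)\tilde\beta_k+\int p\,d(\check Y-\tilde\beta_k\check X)-\hat\gamma_k\Big\{\frac12\int p\,d(\hat X^\circ)^2-\frac{\hat\sigma_k^2}2\int p\,dt-\int\hat X^\circ dg\Big\}.\tag{7}$$
The last term removes the leverage effect. The integrated hedge ratio is estimated by
$$\hat\theta_n=t_2\tilde\beta_2+\sum_{k\ge2}\hat\theta_k(dt).$$
For the spot value, arrange the blocks so that $t$ is within one cell of the midpoint of some $I_k$, and put $\hat\beta_{n,t}=\hat\theta_k(\delta_t)$.

**Theorem 3.** *Under Assumption 1, the normalized risks of these estimators converge to the right-hand sides of (4) and (5).*

Thus both bounds are exact, and nothing is lost by not knowing $\sigma,\gamma,\nu$.

The two theorems reduce to a pair of dual variational problems. Let $x$ be a two-sided standard Brownian motion and $T\ge2$. For $p,q\in H_0^1([-T,T])$ write
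$$F(s)=\int_{-T}^sp\,dx-g([-T,s]),\qquad u(s)=\int_{-T}^sq\,dx,$$
and define
$$V_g^+(T)=\mathbb E\min_{p:\,F(T)=0}\int(p'^2+F^2),\qquad V_g^-(T)=\mathbb E\max_{q:\,u(T)=0}\Big\{2\int q\,dg-\int(q'^2+u^2)\Big\}.$$

**Proposition 1.** *If $g$ is Lebesgue measure, then $V_g^\pm(T)=2Tc_I+\mathcal O(1)$. If $g=\delta_0$, then $V_g^\pm(T)\to c_S$ as $T\to\infty$.*

Away from the endpoints, the Euler equations of both problems say that $\psi=q+\mathrm ip$ solves
$$-\psi''-\mathrm i\dot x\psi=g .\tag{8}$$
The Green function of (8) depends holomorphically on Riccati diffusions in the right half-plane. This is what makes its expectation computable.

## 4 Discussion

In the nonsingular theory a block can contain many informative frequencies while $\Sigma$ is nearly constant on it. At perfect correlation this is no longer possible. On a block of length $h$, the variation of $\beta$ contributes $h^{2\alpha}$ to the variance of a regression residual, and the noise contributes $(nh^2)^{-1}$. Where the two balance, only a bounded number of frequencies is informative. No law of large numbers then acts within the block, which is why the weights in (6) depend on the path.

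The rates in Theorem 1 are those of observing $\beta$ in white noise of level $r_n$. The constants in Theorem 2 are not. In white noise of level $r$, a Brownian signal with volatility $\nu$ has spot risk $\nu r/2$ and risk $r^2$ for its integral, asymptotically. A single effective local noise level would therefore force $c_I=4c_S^2$. In fact $4c_S^2\approx1.793$ and $c_I\approx1.808$.

Formally, the Feynman–Kac formula turns the averaged Green function of (8) into that of the one-dimensional Edwards polymer. Accordingly, the differential operator in (16) below is, up to scaling, the one in van der Hofstad et al. (1997). Our proofs do not use this connection.

We have worked with synchronous observations, Gaussian noise and one factor. Theorem 1 leaves the upper bound for $\alpha<1/2$ open. The exact constants for $\omega^2\asymp n^{-1/3}$, and for estimation of $\beta_t$ from past data only, are also open. The holomorphic structure used here is lost in both problems.

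## A Appendix: Proof of the minimax rates

### Proof of Theorem 1: upper bounds

Note that $nh^{2\alpha+2}=1$, $\bar\lambda=\lambda\vee h^{2\alpha}$ and $r_n^2\ge h^{2\alpha+1}$. Let $t$ be at distance $\mathcal O(h)$ from the pilot blocks.

We have $\tilde\beta-\beta_t=\sum_j\tilde x_je_j/|\tilde x|^2$ with $e_j=\tilde y_j-\beta_t\tilde x_j$. The part of $e_j$ driven by $B^2$ is centred, is independent of $\tilde x$, and has variance at most $\lambda$. By (1), the rest is Gaussian with variance $\mathcal O(h^{2\alpha})$. Since $\mathbb E|\tilde x|^{-4}\lesssim1$,
$$|\mathbb E(\tilde\beta-\beta_t)|\lesssim h^\alpha,\qquad\mathbb E(\tilde\beta-\beta_t)^2\lesssim\bar\lambda .$$

Before truncation, $\hat s$ is a mean of order $h\sqrt n=h^{-\alpha}$ independent terms. Its bias and mean squared error for $\sigma_t^2$ are both $\mathcal O(h^\alpha)$. The truncated reciprocal differs from its tangent at $\sigma_t^2$ by at most a constant times the squared distance. Hence
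$$|\mathbb E(\sigma_t^2/\hat s-1)|+\mathbb E(\sigma_t^2/\hat s-1)^2\lesssim h^\alpha .$$

By (1) and (3),
$$\beta_i^*=\int w_{i,m}\beta+A_i+D_i,\qquad D_i=\int w_{i,m}(\beta-\tilde\beta)(\sigma^2/\hat s-1),$$
where $A_i$ is centred given the two pilots. As $\kappa_m\asymp\bar\lambda$, we have $\mathbb EA_i^2\lesssim\bar\lambda$. The two pilots are independent, so $|\mathbb ED_i|\lesssim h^{2\alpha}$ and $\mathbb ED_i^2\lesssim\bar\lambda h^\alpha$.

Within a block the $A_i$ are conditionally $m$-dependent. Terms from blocks more than six apart are independent. For deterministic weights $a_i$ it follows that
$$\begin{aligned}\mathbb E\Big(\sum a_i(A_i+D_i)\Big)^2&\lesssim(m+nh^{1+\alpha})\bar\lambda\sum a_i^2+h^{4\alpha}\Big(\sum|a_i|\Big)^2\\&\lesssim r_n^2\Big\{n\sum a_i^2+\Big(\sum|a_i|\Big)^2\Big\}.\end{aligned}\tag{9}$$
The last step uses $4\alpha\ge2\alpha+1$.

For the integral take $a_i=1/n$. The function $n^{-1}\sum_iw_{i,m}$ equals one except within $m/n$ of the endpoints. Add the missing masses, of order $m/n$, times the first and the last $\beta_i^*$. The additional squared error is of order $(m/n)^2\bar\lambda\lesssim1/n\le r_n^2$. Together with (9) this gives the first upper bound.

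For $\beta_t$ put $b=r_n^{2/(2\alpha+1)}\ge h$ and average the $\beta_i^*$ with $|i/n-t|\le2b$. By (9) the risk is $\mathcal O(b^{2\alpha}+r_n^2/b)=\mathcal O(b^{2\alpha})$, uniformly in $t$. $\square$

### Proof of Theorem 1: lower bounds

Take $\sigma=1$, $\omega^2=\lambda$ and $b$ as above. Let $\varphi_1,\varphi_2$ be translates of a smooth nonnegative bump, with disjoint supports in $(0,1)$. On each complete block $[kb,(k+1)b)$ set
$$\beta_t=a\,b^\alpha\sum_{j=1}^2\zeta_{kj}\varphi_j(t/b-k),$$
and set $\beta=0$ elsewhere. The $\zeta_k$ are independent and uniform on the unit circle. For a small constant $a$ this prior is supported by the parameter class.

Reveal to the statistician the path $X$, the errors of $X$, and the values of $\int\beta\,dX$ and $B^2$ at the block ends. This can only lower the Bayes risk. It discloses the scalar product of $\zeta_k$ with the isotropic Gaussian vector $\big(\int\varphi_j(t/b-k)\,dX_t\big)_{j=1,2}$. Given the revealed variables, the blocks are independent. Each $\zeta_k$ is uniform on two points, which are mirror images in the line spanned by that vector.

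The two points give Gaussian laws for the block data, with the same covariance. Their means differ by a function
$$u(t)=a\,b^\alpha\sum_jd_j\int_{kb}^t\varphi_j(s/b-k)\,dX_s,\qquad|d|\le2,$$
which vanishes at both block ends. The remaining errors of $Y$ have variance $\eta_Y^2-\eta_{XY}^2/\eta_X^2>0$. Let $Q_k$ be the squared Mahalanobis distance between the two laws.

If $\lambda\le h^{2\alpha}$, then $b=h$. Absorbing $u$ into the errors gives
$$\mathbb EQ_k\lesssim\mathbb E\sum_iu(i/n)^2\lesssim nb^{2\alpha+2}=1 .$$
If $\lambda>h^{2\alpha}$, let $u_1$ interpolate $u$ linearly on a grid of the block with mesh $\ell\asymp(n\lambda)^{-1/2}\le b$. Absorb $u_1$ into the Brownian bridge of $\sqrt\lambda B^2$, and $u-u_1$ into the errors. Then
$$\mathbb EQ_k\lesssim\mathbb E\Big[\lambda^{-1}\int u_1'^2+\sum_i(u-u_1)^2(i/n)\Big]\lesssim b^{2\alpha}\Big(\frac b{\lambda\ell}+nb\ell\Big)\asymp1 .$$
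In both bounds we treat the two stochastic integrals separately and use only $|d|\le2$. The dependence of $d$ on $X$ is therefore harmless.

The law of the difference $d$ of the two points does not depend on $n$ or $\lambda$. Almost surely $d_1\ne0$ and $d_1+d_2\ne0$. So with probability at least $1/2$ we have $Q_k\le C$ and $|d_1|\wedge|d_1+d_2|\ge c$. The expected posterior variances of $\zeta_{k1}$ and $\zeta_{k1}+\zeta_{k2}$ are thus bounded below. Summing over the conditionally independent blocks gives Bayes risks at least of order $b^{2\alpha}$ for the function and $b^{-1}b^{2\alpha+2}=r_n^2$ for its integral. $\square$

## B Appendix: Solution of the variational problems

For a path $x$ on an interval of length one, let $\bar x$ be its mean and $o$ its oscillation. Define $\chi\in H_0^1$ and $M$ by
$$\chi'=-\frac{x-\bar x}{\|x-\bar x\|_{L^2}^2},\qquad M=\frac{1+2o}{\|x-\bar x\|_{L^2}} .$$
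Then
$$\int\chi\,dx=1,\qquad\|\chi'\|_{L^2}\le M,\qquad\sup_s\Big|\int^s\chi\,dx\Big|\le M.\tag{10}$$
For Brownian motion $M$ has all moments. Indeed, $\|x-\bar x\|^2$ dominates the sum of any number of squared cosine coefficients, and these form a nondegenerate Gaussian vector.

Write $M_t,o_t$ for the interval $[t-1,t]$. The variables $\int_{2j}^{2j+1}M_t^{-2}dt$ are i.i.d. and positive, so
$$\mathbb E\exp\Big(-\int_s^tM_r^{-2}dr\Big)\le Ce^{-c(t-s)}.\tag{11}$$

**Lemma 1.** *There are jointly stationary continuous processes $z_-,z_+$ with*
$$dz_-=-z_-^2\,dt-\mathrm i\,dx,\qquad dz_+=z_+^2\,dt+\mathrm i\,dx .$$
*The variable $z_-(t)$ depends only on increments of $x$ before $t$, and $z_+(t)$ only on increments after $t$. They have the same law. Moreover*
$$M_t^{-2}\le\operatorname{Re}z_-(t)\le|z_-(t)|\le4(1+o_t)^2,\tag{12}$$
*and the same holds for $z_+(t)$ with $M_{t+1},o_{t+1}$.*

*Proof.* The equation $d\varphi'=-\mathrm i\varphi\,dx$ is a linear differential equation with continuous coefficients for $(\varphi,\varphi'+\mathrm ix\varphi)$. Its solutions satisfy $(\operatorname{Re}\bar\varphi\varphi')'=|\varphi'|^2$. Start from $\varphi(a)=0$, $\varphi'(a)=1$. Then $\varphi$ has no later zero, and $z^a=\varphi'/\varphi$ solves the equation for $z_-$.

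Fix $t\ge a+1$, normalize $\varphi(t)=1$, and put $D=\|\varphi'\|_{L^2[t-1,t]}$. The energy identity gives $\operatorname{Re}z^a(t)\ge D^2$. Testing the equation with $\chi$ gives $\int\varphi'\chi'=\mathrm i\int\chi\varphi\,dx$. Therefore
$$1\le\Big|\int\chi\varphi\,dx\Big|+\Big|\int\chi(\varphi-1)\,dx\Big|\le D\|\chi'\|_{L^2}(1+2o_t)=DM_t .$$
Averaging $\varphi'(t)=\varphi'(s)-\mathrm i\int_s^t\varphi\,dx$ over $s\in[t-1,t]$ gives $|z^a(t)|\le D+o_t(1+D)$. Since $D^2\le|z^a(t)|$, we obtain (12) for $z^a$.

Two solutions satisfy $(z^a-z^{a'})'=-(z^a+z^{a'})(z^a-z^{a'})$. By (11) and (12), $z^a$ converges locally uniformly in probability as $a\to-\infty$. Its limit is $z_-$. The same construction for the path $-x(-t)$, followed by time reversal, gives $z_+$. $\square$

Define the stationary processes
$$\Lambda_-(t)=\int_{-\infty}^te^{-\int_s^tz_-}\,ds,\qquad\Lambda_+(t)=\int_t^\infty e^{-\int_t^sz_+}\,ds .$$
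By (11) and (12) they have all moments. They satisfy $\Lambda_-'=1-z_-\Lambda_-$ and $\Lambda_+'=z_+\Lambda_+-1$.

**Lemma 2.** *At any fixed time,*
$$\mathbb E\frac1{z_-+z_+}=c_S,\qquad\mathbb E\frac{\Lambda_-+\Lambda_+}{z_-+z_+}=c_I .$$

*Proof.* For $v\ge0$ let $f(v)=\mathbb Ee^{-vz_-}$ and $w(v)=\mathbb E[\Lambda_-e^{-vz_-}]$. Both functions are bounded and smooth. The pairs $(z_\pm,\Lambda_\pm)$ are independent and equally distributed. Write $1/z=\int_0^\infty e^{-vz}dv$. Fubini's theorem applies by (12), and the two expectations equal
$$\int_0^\infty f^2\,dv\qquad\text{and}\qquad2\int_0^\infty fw\,dv .\tag{13}$$

By Itô's formula, $e^{-vz_-}$ has drift $(vz_-^2-v^2/2)e^{-vz_-}$. Its expectation vanishes by stationarity, so $f''=vf/2$. The bounded solution with $f(0)=1$ is
$$f(v)=\operatorname{Ai}(2^{-1/3}v)/\operatorname{Ai}(0).\tag{14}$$
Since $(vf^2-2f'^2)'=f^2$, the first integral in (13) is $2f'(0)^2$. This is $c_S$, because $\operatorname{Ai}(0)=3^{-2/3}/\Gamma(2/3)$ and $\operatorname{Ai}'(0)=-3^{-1/3}/\Gamma(1/3)$.

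For the second integral put $\zeta=\frac{\sqrt2}3v^{3/2}$. The Bessel representation of $\operatorname{Ai}$ turns (14) into
$$f\,dv=A\,K_{1/3}(\zeta)\,d\zeta,\qquad A=2^{1/3}3^{1/6}\Gamma(2/3)/\pi .\tag{15}$$
Stationarity of $\Lambda_-e^{-vz_-}$ gives
$$vw''+w'-\tfrac12v^2w=-f,\qquad\text{that is,}\qquad\big((\zeta\partial_\zeta)^2-\zeta^2\big)w=-\tfrac23A\,\zeta K_{1/3}(\zeta).\tag{16}$$
No nonzero combination of the homogeneous solutions $I_0,K_0$ is bounded. Hence (16) has at most one bounded solution. We claim that it is
$$w=\int_0^\infty e^{-\zeta\cosh t}\mu(t)\,dt,\qquad\mu(t)=\frac{2A}3\int_t^\infty\frac{\cosh(s/3)}{\sinh s}\,ds .$$
This function is bounded since $\mu$ is integrable. The operator in (16) acts on $e^{-\zeta\cosh t}$ as $\partial_t^2$. One integration by parts has no boundary terms, as $\mu$ is only logarithmically singular at zero. It gives (16), in view of $K_{1/3}(\zeta)=\int_0^\infty e^{-\zeta\cosh t}\cosh(t/3)\,dt$.

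We use the Laplace transform (Gradshteyn & Ryzhik, 2007, 6.611)
$$\int_0^\infty e^{-\zeta\cosh t}K_{1/3}(\zeta)\,d\zeta=\frac{2\pi}{\sqrt3}\,\frac{\sinh(t/3)}{\sinh t}.$$
With (15) and the substitution $y=e^{-2t/3}$ it yields
$$\begin{aligned}\int_0^\infty fw\,dv&=\frac{4\pi A^2}{3\sqrt3}\int_0^\infty\frac{\sinh(t/3)}{\sinh t}\int_t^\infty\frac{\cosh(s/3)}{\sinh s}\,ds\,dt\\&=\frac{\pi A^2}{\sqrt3}\int_0^1\log\frac{1+y+y^2}{(1-y)^2}\,\frac{dy}{1+y+y^2}.\end{aligned}$$
Finally put $2\sin\phi=(1-y)/\sqrt{1+y+y^2}$, so that $d\phi=-\frac{\sqrt3}2\,dy/(1+y+y^2)$. The result is
$$\frac{4\pi A^2}3\int_0^{\pi/6}\log\frac1{2\sin\phi}\,d\phi=\frac{c_I}2 .\qquad\square$$

### Proof of Proposition 1

For admissible $p$ and $q$, integration by parts gives
$$\int q\,dg=\int q'F-\int p'u .$$
Hence $V_g^-\le V_g^+$, and it suffices to exhibit one good $p$ and one good $q$.

For Lebesgue measure put $\psi=(\Lambda_-+\Lambda_+)/(z_-+z_+)$. Differentiation gives $\psi'=z_-\psi-\Lambda_-$. The pair $(\psi,\psi')$ is stationary and has all moments.

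For $g=\delta_0$ put $\psi(0)=(z_-(0)+z_+(0))^{-1}$. Let $\psi'=z_-\psi$ on $s<0$ and $\psi'=-z_+\psi$ on $s>0$. By (11) and (12), all moments of $\psi(s)$ and $\psi'(s)$ decay exponentially in $|s|$.

In both cases $d\psi'=-\mathrm i\psi\,dx-dg$. With $\psi=q+\mathrm ip$ this gives
$$dq'=p\,dx-dg,\qquad dp'=-q\,dx,\qquad d\operatorname{Re}(\bar\psi\psi')=|\psi'|^2ds-q\,dg.\tag{17}$$
The last identity and Lemma 2 show that
$$\mathbb E|\psi'(0)|^2=\mathbb Eq(0)=c_I\quad\text{(Lebesgue)},\qquad\mathbb E\int_{\mathbb R}|\psi'|^2=\mathbb Eq(0)=c_S\quad\text{(Dirac)}.\tag{18}$$

Keep $p$ and $q$ on $J=[-T+1,T-1]$ and interpolate them linearly to zero on the two end intervals. On each end interval add multiples of its function $\chi$ from (10). On the left choose them so that $F=q'$ and $u=-p'$ at $-T+1$. By (17), these identities then hold throughout $J$. On the right choose them so that $F(T)=u(T)=0$.

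On $J$, both $p'^2+F^2$ and $q'^2+u^2$ equal $|\psi'|^2$. By (10) and the moment bounds, the expected contribution of the end intervals is $\mathcal O(1)$ for Lebesgue measure and tends to zero for $\delta_0$. The proposition follows from (18). $\square$

## C Appendix: Proofs of the efficiency results

Throughout this appendix $h=n^{-1/3}$. A block $[a,a+2Th)$ is rescaled to $[-T,T)$. We write $x=(X-X_a)/\sqrt h$ and $\bar\beta=(\beta-\beta_a)/\sqrt h$, and $g$ becomes Lebesgue measure or a Dirac measure in the new time. Errors in $\int\beta\,dg$ are then measured in units of $h^{3/2}$ and $h^{1/2}$, respectively.

### Proof of Theorem 2

Fix $T$ and use blocks of length $2Th$. For (5), centre one block at $t$. Reveal $B^2$, which reduces the problem to $\omega=0$, and reveal $(X,\beta,Y)$ at all block ends.

For a block starting at $a$, let $O$ consist of its observations minus $Z_a$ and the increments of $(X,\beta,Y)$ over it. Given all available information the blocks are independent, and the posterior on a block depends only on $(\beta_a,O)$. Let $\mathcal V_n(a,y)$ be the Bayes risk for $\theta=\int\bar\beta\,dg$ based on $O$, given $\beta_a=y$.

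We claim that if $a_n\to t$, $y_n\to y$, $\tau=(\eta(y)/(\nu_t\sigma_t))^{2/3}$ and $T\ge2\tau$, then
$$\liminf_n\mathcal V_n(a_n,y_n)\ge\nu_t^2\,\tau^{j}\,V_g^-(T/\tau),\tag{19}$$
with $j=3$ for Lebesgue measure and $j=1$ for $\delta_0$.

The claim implies the theorem. The risk in (4) is at least $h^3\sum_a\mathbb E\mathcal V_n(a,\beta_a)$, and the risk in (5) is at least $h\,\mathbb E\mathcal V_n(a,\beta_a)$. Apply Fatou's lemma as $n\to\infty$, and again as $T\to\infty$, using Proposition 1.

*An information inequality.* The triple of $x$, $\bar\beta$ and the errors on the block is Gaussian. For a Cameron–Martin direction $e$, let $W(e)$ be the associated Gaussian variable and $D_e$ the directional derivative. Consider a finite sum $\mathbf v=\sum A_le_l$ with coefficients in the Sobolev space $\mathbb D^{1,2}$. Gaussian integration by parts (Nualart, 2006, Section 1.2) states that, for $\Psi\in\mathbb D^{1,2}$,
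$$\mathbb E[D_{\mathbf v}\Psi]=\mathbb E[\Psi S],\qquad S=\sum_l\big(A_lW(e_l)-D_{e_l}A_l\big).$$
Suppose $D_{\mathbf v}O=0$. Take $\Psi=\theta-f(O)$ with $f\in C_c^\infty$ and use $\Psi^2\ge2\Psi S-S^2$. Such $f$ are dense in $L^2$ of the law of $O$, so
$$\mathcal V_n\ge2\,\mathbb ED_{\mathbf v}\theta-\mathbb ES^2 .\tag{20}$$

*A direction that preserves the data.* Call a random function *simple* if it is a finite combination of elements of $C_c^\infty(-T,T)$ whose coefficients are smooth functions of finitely many $\int e\,dx$, $e\in C_c^\infty$, bounded together with their derivatives. Fix orthonormal $e_1,\dots,e_{20}\in C_c^\infty(-T,T)$ and put
$$x_l=\int e_l\,dx,\qquad\chi_0=\sum_lx_le_l\Big/\sum_lx_l^2 .$$
Then $\int\chi_0\,dx=1$. The coefficients of $\chi_0$ are bounded in $L^{16}$ and in $\mathbb D^{1,8}$, uniformly in $n$.

Let $q_0$ and $\xi$ be simple, and set
$$q=q_0-\Big(\int q_0\,dx\Big)\chi_0,\qquad q_n=q-\sqrt h\Big(\int\bar\beta\,d\xi\Big)\chi_0,\qquad u(s)=\int_{-T}^sq\,dx .$$
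Shift $\bar\beta$ in the direction $q_n$ and $x$ in the direction $\sqrt h\,\xi$. Since $Y=\int\beta\,dX$ is bilinear, the derivative of $Z$ at rescaled time $s$ is
$$h\Big(\xi(s),\ y_n\xi(s)+\int_{-T}^sq_n\,dx+\sqrt h\int_{-T}^s\bar\beta\,d\xi\Big)^\top .\tag{21}$$
It vanishes at $s=T$, and so does $q_n$. Complete $\mathbf v$ by shifting each error by minus the value of (21) at its observation time. Then $D_{\mathbf v}O=0$ exactly.

The coefficients of $q$ depend only on $x$, and no coefficient depends on the errors. Hence all derivative terms in $S$ are $\mathcal O(\sqrt h)$ in $L^2$. The same holds for the terms arising from the shifts $\sqrt h\,\xi$ and $q_n-q$.

Two orthogonal terms remain. A shift of $\bar\beta$ with $x$ fixed acts on $B^3$ alone, so the first has variance $\mathbb E\int q'^2/\nu^2$. The second comes from the errors, and its variance is a Riemann sum because $nh^3=1$. Thus (20) gives
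$$\liminf_n\mathcal V_n\ge\mathbb E\Big[2\int q\,dg-\nu_t^{-2}\int q'^2-\int(\xi,\,y\xi+u)\,\mathbf H^{-1}(\xi,\,y\xi+u)^\top\Big],$$
where now $x$ is $\sigma_t$ times a standard Brownian motion.

*Optimization.* The last integrand has minimum $u^2/\eta^2(y)$, attained at $\xi=u\,(\eta_{XY}-y\eta_X^2)/\eta^2(y)$. Simple functions approximate this choice in $L^2(\mathbb P\otimes ds)$. We are left with the expectation of
$$2\int q\,dg-\nu_t^{-2}\int q'^2-\eta^{-2}(y)\int u^2 .$$
Let $q^*$ be its pathwise maximizer subject to $u(T)=0$. Comparison with $q=0$ bounds $\|q^*\|_{H_0^1}$ by a constant. Choose simple $q_0\to q^*$ in $L^4(\mathbb P;H_0^1)$. By Hölder's inequality $\int q_0\,dx\to0$ in $L^3$, and then $q\to q^*$ in $L^{5/2}(\mathbb P;H_0^1)$. So the expectations converge.

Finally rescale time by $\tau$. Rescale $q$ by $\nu_t^2\tau^2$ for Lebesgue measure and by $\nu_t^2\tau$ for $\delta_0$. Brownian scaling identifies the expected maximum with the right-hand side of (19). $\square$

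### Proof of Theorem 3

Let $\mathcal F_t$ be generated by the Brownian motions up to $t$ and the errors strictly before $t$. Now $T\asymp\log n$. Call a variable *moderate* if each of its $L^j$-norms is bounded by a power of $\log n$. Call it *negligible* if each $L^j$-norm is $\mathcal O(n^{-c})$ for some $c=c(j)>0$. Both notions are uniform over the blocks.

*Step 1: the pilots.* Let $t'$ be the start of the ten windows defining $\tilde\beta(t)$. Then $\tilde\beta(t)-\beta_{t'}=\sum\tilde x_je_j/|\tilde x|^2$ with $e_j=\tilde y_j-\beta_{t'}\tilde x_j$. All norms of $e_j$ are $\mathcal O(\sqrt h)$, and $\mathbb E|\tilde x|^{-9}\lesssim1$.

Condition on $\mathcal F_{t'}$ and consider the three parts of $e_j$.

- The contribution of $\int(\beta-\beta_{t'})\,dX$ changes sign when the later increments of $B^1,B^3$ and the errors do. It is therefore centred.
- The contribution of $B^2$ is centred by independence.
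- The noise part of $e_j$ has conditional mean $\kappa(\eta_{XY}-\beta_{t'}\eta_X^2)\tilde x_j/\operatorname{Var}(\tilde x_j)$ given $\tilde x$, where $\kappa\asymp h$.

Since $\beta$ is a martingale, we obtain
$$\|\tilde\beta(t)-\beta_t\|_{L^8}\lesssim\sqrt h,\qquad\big\|\mathbb E[\tilde\beta(t)-\beta_t\mid\mathcal F_{t'}]\big\|_{L^8}\lesssim h .\tag{22}$$

The errors of $\tilde\beta$ and $\hat X$ have orders $n^{-1/6}$ and $n^{-1/5}$. Both are smaller than $\sqrt\Delta\asymp n^{-1/8}$ by a power of $n$. By Hölder continuity, the realized covariance matrix therefore converges in $L^2$ at a polynomial rate. The errors of the bounded estimates $\hat\sigma_k,\hat\gamma_k,\hat\nu_k$ are thus negligible, apart from an initial fraction $\mathcal O(n^{-1/8})$ of the blocks. Note also that $\hat\vartheta_k$ is $\mathcal F_{t_{k-1}}$-measurable and lies in $[c,\log n]$.

*Step 2: the value of the criterion.* In rescaled units, (6) reads $\hat\vartheta_k\int p'^2+\int F^2$. Denote its minimum for a path $z$ by $\mathcal M(z)$. Let $\hat x=(\hat X-X_{t_k})/\sqrt h$, and let $x^0$ be $\sigma_{t_k}$ times the rescaled increment of $B^1$.

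The distances $\|\hat x-x\|_\infty$ and $\|x-x^0\|_\infty$ are negligible. Finitely many cosine coefficients of $\hat x$ on a unit interval are Gaussian with a nondegenerate limiting covariance. So each moment of the quantity $M$ in (10) stays bounded for $\hat x$ as well. A multiple of $\chi$ is admissible in (6). Hence $\mathcal M(\hat x)$, $\mathcal M(x^0)$ and the $H_0^1$-norms of their minimizers are moderate.

Let $p^0$ be the minimizer for $x^0$ and put $D(s)=\int_{-T}^sp^0\,d(\hat x-x^0)$. Then $\|D\|_\infty\le2\|\hat x-x^0\|_\infty\int|(p^0)'|$ is negligible. With $\chi$ formed from $\hat x$ on the last unit interval, $p^0-D(T)\chi$ is admissible for $\hat x$. Therefore $\mathcal M(\hat x)$ is at most $\mathcal M(x^0)$ plus a negligible term.

Put $\hat\tau=(\hat\vartheta_k/\sigma_{t_k}^2)^{1/3}$. Then $T/\hat\tau\to\infty$ uniformly. Brownian scaling and Proposition 1 give
$$\mathbb E[\mathcal M(x^0)\mid\mathcal F_{t_k}]\le(1+o(1))\begin{cases}2Tc_I\,\hat\tau^2&\text{for Lebesgue measure},\\ c_S\,\hat\tau&\text{for the Dirac measure},\end{cases}\tag{23}$$
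with a deterministic $o(1)$. In the second case we use the largest subinterval symmetric about the atom and extend the weight by zero.

*Step 3: decomposition of the error.* Let $\check p$ be the step function which starts at zero and spreads the increment of $p$ over each cell equally over the $m-m'$ observation times used in $\check X$. The signal part of $\int p\,d\check X$ is $\int\check p\,dX$, and likewise for $Y$. In rescaled units put
$$\check F(s)=\int_{-T}^s\check p\,dx-g([-T,s]).$$
Since $\check p=p$ at the jumps of $\hat x$, we have $\|\check F-F\|_\infty\le2\|x-\hat x\|_\infty\int|p'|$. This is negligible, and in particular so is $\check F(T)$.

Write $\bar\beta=L+N$, where $L=\int\gamma\,dx$ and $N$ is driven by $B^3$. Integration by parts splits the rescaled error of (7) into $A_k+C_k+G_k$:

- $A_k=h^{-1/2}(\beta_{t_k}-\tilde\beta_k)\check F(T)$;
- $C_k$ is $\int\check p\,dQ-\int L\,dg$, with $Q=\int L\,dx$, minus the leverage term $\hat\gamma_k\{\dots\}$ of (7);
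- $G_k$ is $\int(\check F(T)-\check F)\,dN$ plus the contributions of $B^2$ and of the errors in $(\check X,\check Y)$.

Given $\mathcal F_{t_{k-1}}$, the pilot error and $\check F(T)$ are independent. By (22),
$$\|A_k\|_{L^2}\lesssim n^{-c},\qquad\big\|\mathbb E[A_k\mid\mathcal F_{t_{k-1}}]\big\|_{L^2}\lesssim\sqrt h\,n^{-c}.$$
After this centring, the $A_k$ are martingale differences along even $k$ and along odd $k$. There are at most $1/h$ blocks, so
$$\Big\|\sum_kA_k\Big\|_{L^2}=o(h^{-1/2}).\tag{24}$$

Next change the sign of the increments of $B^1$ and of the errors on $I_k$. Then $\hat x$, $p$, $\check p$ and $L$ change sign, while $Q$ does not. Hence $C_k$ changes sign, and $\mathbb E[C_k\mid\mathcal F_{t_k}]=0$. By Itô's formula and Hölder continuity,
$$L=\gamma_{t_k}x,\qquad Q=\tfrac12\gamma_{t_k}\big(x^2-\sigma_{t_k}^2(s+T)\big),$$
up to errors that are negligible in supremum norm. Also $\int\check p\,dQ=-\int p'\check Q$, where $\check Q$ denotes the cell means of $Q$. Comparing with (7) and using Step 1, we see that $C_k$ is negligible. On the initial blocks it is moderate.

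Finally, condition on $\mathcal F_{t_k}$, on $B^1$ and on the errors entering $\hat X$. Then $G_k$ is centred Gaussian, with variance at most
$$\int\nu^2(\check F(T)-\check F)^2+\Big(\frac m{m-m'}\,\eta^2(\tilde\beta_k)+\frac{4T^2\sup\omega^2}h\Big)\int p'^2 .$$
By Assumption 1, this is at most
$$(1+o(1))\max\big\{\nu_{t_k}^2,\ \eta^2(\tilde\beta_k)/\hat\vartheta_k\big\}\,\mathcal M(\hat x)$$
plus a negligible term. By (22), the product of this maximum and $\hat\tau^2$ is bounded in $L^2$. If $t_k\to t>0$, the maximum tends to $\nu_t^2$ and $\hat\tau\to\tau_t$ in probability. Now (23) gives
$$\limsup_n\frac{\mathbb EG_k^2}{2T}\le c_I\nu_t^2\,\mathbb E\tau_t^2\quad\text{(Lebesgue)},\qquad\limsup_n\mathbb EG_k^2\le c_S\nu_t^2\,\mathbb E\tau_t\quad\text{(Dirac)}.\tag{25}$$
The quotient $\mathbb EG_k^2/(2T)$ is bounded uniformly in $k$.

*Step 4: conclusion.* For the spot estimator, $A_k$ and $C_k$ vanish in $L^2$, and (25) gives the upper bound matching (5).

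For the integral, the first two blocks and the discarded cell contribute $o(h)$ in $L^2$. The $C_k+G_k$ are martingale differences, and $|I_k|=2Th$. By (24), (25) and the reverse Fatou lemma,
$$\limsup_nh^{-2}\,\mathbb E\Big(\hat\theta_n-\int_0^1\beta_t\,dt\Big)^2=\limsup_n\sum_k|I_k|\,\frac{\mathbb EG_k^2}{2T}\le c_I\int_0^1\nu_t^2\,\mathbb E\tau_t^2\,dt .$$
Theorem 2 supplies the reverse inequalities. $\square$
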